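# A sharp condition for the null controllability of one-dimensional degenerate quasilinear parabolic equations via multiplicative controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Dirichlet problem for $y_t-(a(y)y_x)_x=1_\omega u(g(y)-\theta)$ on $(0,1)$. Here $g$ is locally Lipschitz, $g(0)=0$, and $\theta$ is bounded, with $|\theta|$ bounded away from zero on $\omega$. Huang, Lei, Ma and Yin proved null controllability in large time for uniformly parabolic coefficients $a\in C^2$. We let $a$ be continuous and positive away from the origin, and we allow $a(0)=0$, so that the equation may degenerate at the target. Near the origin we assume that $a(s)$ is either a smoothly varying function of $\log(1/|s|)$, up to a small relative error, or is $o(1/\log(1/|s|))$. For these coefficients and $\overline\omega\ne[0,1]$, every state in $H^1_0(0,1)$ can be steered to zero in some finite time by a bounded control if and only if
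$$\int_0^{1/2}\frac{ds}{s\,a(s)\log^2 s}<\infty .$$
When the integral converges, the control can be taken arbitrarily small. When it diverges, no state that is nonzero somewhere outside $\overline\omega$ can be steered to zero. The same criterion holds for additive controls.

## 1. Introduction and main results

We consider the control system
$$
\begin{cases}
y_t-(a(y)y_x)_x=1_\omega u\,(g(y)-\theta), &(x,t)\in Q_T=(0,1)\times(0,T),\\
y(0,t)=y(1,t)=0, & t\in(0,T),\\
y(x,0)=y_0(x), & x\in(0,1),
\end{cases}\tag{1.1}
$$
where $\omega\subset(0,1)$ is open and nonempty and $u\in L^\infty(Q_T)$ is the control. Throughout the paper,
$$a\in C(\mathbb R),\qquad a(s)>0\quad\text{for } s\ne0,\tag{1.2}$$
and $A(s)=\int_0^s a$. The function $g$ is locally Lipschitz, $\theta\in L^\infty((0,1)\times\mathbb R^+)$, and
$$g(0)=0,\qquad |\theta|\ge\theta_0>0\quad\text{a.e. in }\omega\times\mathbb R^+.\tag{1.3}$$

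Most earlier work concerns the additive system
$$y_t-(a(y)y_x)_x=1_\omega v\quad\text{in }Q_T,\tag{1.4}$$
with the same boundary and initial conditions. For smooth, uniformly parabolic coefficients, local null controllability was proved by Beceanu [3] and Fernández-Cara et al. [7] in one dimension, and by Liu and Zhang [19] in higher dimensions. See also the recent paper [12].

The closest result to ours is due to Huang, Lei, Ma and Yin [10, Theorem 1.1]. They assume
$$a\in C^2(\mathbb R),\qquad 0<\inf a\le\sup a<\infty,\qquad a',a''\in L^\infty(\mathbb R),\tag{1.5}$$
and show that (1.1) can be steered from any $y_0\in H_0^1(0,1)$ to zero in a sufficiently large time. Mobile multiplicative controls were later studied in [17], again for uniformly parabolic equations.

If $a(0)=0$, the linearization at the target has no diffusion, and these arguments do not apply. Coron, Díaz, Drici and Mingazzini [4] steered the slow diffusion equation to zero using boundary controls together with a source acting on the whole interval. Liu and Gao [18] studied filtration equations under sign constraints. Geshkovski [9] controlled a regularized equation for perturbations of the self-similar porous medium flow. We know of no earlier result that steers all states to zero from a subinterval when $a(0)=0$.

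Our aim is to find out how much degeneracy the theorem of [10] can tolerate. We use two conditions on $a$ near zero.

**(H$_\gamma$)** There are $\gamma\ge0$, $\nu\in(\frac12,1)$ and a positive function $L\in C^3([1,\infty))$ with $r^kL^{(k)}(r)/L(r)\to0$ as $r\to\infty$ for $k=1,2,3$, such that
$$a(s)=b(r)\big(1+O(r^{-\nu})\big)\quad\text{as } s\to0,\qquad\text{where } r=\log\frac1{|s|},\quad b(r)=r^{-\gamma}L(r).$$

**(S)** $a(s)\log(1/|s|)\to0$ as $s\to0$.

Put
$$\mathcal I(a)=\int_0^{1/2}\frac{ds}{s\,a(s)\log^2s}.$$
Under (H$_\gamma$), this integral converges exactly when $\int^\infty r^{-2}b(r)^{-1}dr$ does. Thus it converges if $\gamma<1$, and both cases occur if $\gamma=1$. If $\gamma>1$, then (S) holds, and (S) implies $\mathcal I(a)=\infty$. Solutions are defined in Section 2.

**Theorem 1.1.** *Assume (1.2), (1.3), (H$_\gamma$) and $\mathcal I(a)<\infty$. For every $y_0\in H_0^1(0,1)$ and every $\sigma>0$, there are $T>0$ and $u$ with $\|u\|_{L^\infty(Q_T)}\le\sigma$ such that (1.1) has a unique solution, and $y(\cdot,T)=0$.*

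**Theorem 1.2.** *Assume (1.2), and either (H$_\gamma$) with $\mathcal I(a)=\infty$, or (S). If a solution of (1.1) satisfies $y(\cdot,T)=0$ for some $T>0$ and some $u\in L^\infty(Q_T)$, then $y_0=0$ in $(0,1)\setminus\overline\omega$.*

**Corollary 1.1.** *Assume (1.2), (1.3), $\overline\omega\neq[0,1]$, and either (H$_\gamma$) or (S). Every $y_0\in H^1_0(0,1)$ can be steered to zero in some finite time by a bounded control in (1.1) if and only if $\mathcal I(a)<\infty$.*

**Theorem 1.3.** *Theorems 1.1 and 1.2 also hold for (1.4), with $v$ in place of $u$. Moreover, under the assumptions on $a$ in Theorem 1.1, for each $T>0$ all $y_0\in H_0^1(0,1)$ of sufficiently small maximum norm can be steered to zero at time $T$, in both (1.1) and (1.4).*

**Remark 1.1.** Condition (1.5) implies (H$_0$) with $L\equiv a(0)$. So Theorem 1.1 contains the null controllability assertion of [10]. It requires no derivatives of $a$ and no bounds at infinity. The statement in [10] also includes $u\in H^1(0,T;L^2(0,1))$. We do not claim this: there and here, $u$ is a quotient by $g(y)-\theta$, and $\theta$ is only bounded and measurable.

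**Remark 1.2.** Let $\overline\omega\ne[0,1]$ and $r=\log(1/|s|)$. If $a(s)=r^{-\gamma}$ near zero, null controllability holds exactly when $\gamma<1$. If $a(s)=r^{-1}(\log r)^\beta$, it holds exactly when $\beta>1$. The classical condition for finite speed of propagation is $\int_0a(s)s^{-1}ds<\infty$ [20], which in the second example means $\beta<-1$. Hence for $-1\le\beta\le1$ the speed of propagation is infinite, and yet null controllability fails in every time.

**Remark 1.3.** Theorem 1.2 imposes no sign condition on the state or the control. We make no assertion about coefficients satisfying neither (H$_\gamma$) nor (S).

The integral has a simple meaning. A state of size $e^{-r}$ can be reduced to size $e^{-(1+\delta)r}$ in a time of order $1/(rb(r))$, and $\mathcal I(a)$ measures the sum of these times. To prove this, we evaluate the diffusion coefficient along the Carleman weight instead of along the solution. The resulting error is of second order, but its relative size $r^{-\nu}$ is small enough to offset the loss $r^{1/2}$ in the Carleman inequality.

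Splitting a logarithmic nonlinearity along the weight is an idea used by Le Balc'h [14] for zero-order terms at large amplitude, building on [5]. Here it is applied to the principal part at small amplitude, and it also gives the negative result when $\gamma=1$. The duality argument comes from [8], weights that are regular at the initial time appear in [2], and the iteration in time is in the spirit of [15]. Under (S) we combine Sturm's counting of sign changes (see [1]) with the contact map from the parabolic Aleksandrov estimate [11, 21]. The passage from additive to multiplicative controls is that of [10].

Section 2 collects estimates for solutions. Section 3 constructs small bounded additive controls, and Section 4 deduces the positive results. Section 5 proves the negative ones.

## 2. Estimates for solutions of degenerate quasilinear equations

Let $\mathcal H=\{y_0\in C([0,1]):A(y_0)\in H_0^1(0,1)\}$. This set contains $H_0^1(0,1)$. For $y_0\in\mathcal H$ and $f\in L^\infty(Q_T)$, consider
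$$y_t-A(y)_{xx}=f\ \text{ in }Q_T,\qquad y(0,t)=y(1,t)=0,\qquad y(\cdot,0)=y_0.\tag{2.1}$$
A *solution* is a function $y\in C(\overline Q_T)$ with $A(y)\in L^\infty(0,T;H_0^1)$ that takes the initial value and satisfies the equation in distributions. The same definition applies to (1.1) and (1.4). A *local solution* on a closed rectangle is a continuous function with $A(y)_x\in L^2$ that satisfies the equation in the interior.

We write $G$ for the inverse of $-\partial_x^2$ with Dirichlet conditions, and $\|\cdot\|$ for the space-time $L^2$ norm.

**Lemma 2.1.** *Problem (2.1) has a unique solution, and $y(\cdot,t)\in\mathcal H$ for all $t$. If $f=0$ and $\Psi(s)=\int_0^sA$, then*
$$\|A(y(\cdot,t))\|_{L^\infty}^2\le \frac1t\int_0^1\Psi(y_0)\,dx.\tag{2.2}$$
*Problem (1.1) has at most one solution.*

**Proof.** Approximate $a$ locally uniformly by smooth positive functions $a_n$, with primitives $A_n$. Approximate $A(y_0)$ in $H_0^1$, and $f$ boundedly in $L^2$, by smooth compactly supported functions. The resulting classical solutions $y_n$ [13, Chapter V] are uniformly bounded by the maximum principle. Put $z_n=A_n(y_n)$. Multiplication by $(z_n)_t$ gives
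$$\int_0^1a_n(y_n)(y_n)_t^2\,dx+\frac d{dt}\int_0^1(z_n)_x^2\,dx\le\int_0^1a_n(y_n)f_n^2\,dx .$$
Thus $z_n$ is bounded in $L^\infty(0,T;H^1_0)\cap H^1(0,T;L^2)$, which embeds compactly in $C(\overline Q_T)$. Since $A$ is strictly increasing, a subsequence of $y_n$ converges uniformly to a solution, and $y(\cdot,t)\in\mathcal H$.

For two solutions, testing with $G(y_1-y_2)$ shows that $\|y_1-y_2\|_{H^{-1}}$ is nonincreasing. This gives uniqueness.

If $f=0$, then $\int(z_n)_x^2dx$ is nonincreasing in time. Multiplication by $z_n$ bounds its time integral by $\int\Psi(y_0)dx+o(1)$. This gives (2.2).

Finally, the $L^1$ contraction inequality for the approximations passes to the limit. For two solutions of (1.1), it gives $\|y_1(t)-y_2(t)\|_{L^1}\le C\int_0^t\|y_1-y_2\|_{L^1}$, and Gronwall's lemma applies. ∎

In the rest of this section we assume (H$_\gamma$). For large $r$ we then have
$$|r^kb^{(k)}(r)|\le Cb(r),\qquad k=1,2,3.\tag{2.3}$$
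In particular, $b(r')/b(r)$ lies between $(r'/r)^{C}$ and $(r'/r)^{-C}$ for large $r,r'$. We write $A_r=A/b(r)$.

**Lemma 2.2.** *For all large $\Lambda$ and all $|s|\le e^{-\Lambda}$,*
$$|A(s)-b(\Lambda)s|\le Cb(\Lambda)\big(\Lambda^{-\nu}|s|+\Lambda^{-2}e^{-\Lambda}\big).\tag{2.4}$$

**Proof.** Put $s_*=\Lambda^{-2}e^{-\Lambda}$. If $s_*\le|s'|\le e^{-\Lambda}$, then $\log(1/|s'|)=\Lambda+O(\log\Lambda)$. Hence $|a(s')-b(\Lambda)|\le C\Lambda^{-\nu}b(\Lambda)$. On the remaining interval,
$$\int_{-s_*}^{s_*}a\le Cs_*\int_0^\infty b(\Lambda+2\log\Lambda+\varrho)e^{-\varrho}d\varrho\le Cs_*b(\Lambda).$$
Integrating $a-b(\Lambda)$ from $0$ to $s$ gives (2.4). ∎

The next lemma says that a solution has a definite $L^2$ norm near a point where it is almost maximal.

**Lemma 2.3.** *For $K\ge1$ there is $\kappa>0$ with the following property for all large $r$. Let $\lambda>0$ and $e^{-Kr}\le\varepsilon\le e^{-r/K}$. Let $Y$ be a local solution of*
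$$\lambda Y_\tau=A_r(Y)_{xx}+h$$
*on a rectangle $\mathcal R$, with $|Y(x_0,\tau_0)|=\varepsilon$. Put $\mathcal C=[x_0-\lambda^{-1},x_0+\lambda^{-1}]\times[\tau_0-\lambda^{-1},\tau_0]$. Suppose that $|Y|\le K\varepsilon$ and $|h|\le\kappa\lambda^2\varepsilon$ in $\mathcal C\cap\mathcal R$. Suppose also that $|Y|\le\varepsilon/4$ on the part of the parabolic boundary of $\mathcal R$ lying in $\mathcal C$. Then*
$$\|Y\|_{L^2(\mathcal C\cap\mathcal R)}\ge\kappa\varepsilon/\lambda .$$

**Proof.** Suppose $Y(x_0,\tau_0)>0$; the other sign is symmetric. On the part of $\mathcal C\cap\mathcal R$ where $Y>\varepsilon/4$, the coefficient $a(Y)/b(r)$ lies between two positive constants depending only on $K$ and $b$.

Extend $W=(Y/\varepsilon-\frac12)_+$ by zero to $\mathcal C$, and use the variables $X=\lambda(x-x_0)$, $t=\lambda(\tau-\tau_0)$. Then $W$ is a weak subsolution of
$$W_t=(\tilde aW_X)_X+\kappa\quad\text{in }(-1,1)\times(-1,0),$$
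with $\tilde a$ measurable and uniformly elliptic. The local maximum estimate [16, Theorem 6.17] gives $\frac12=W(0,0)\le C(\|W\|+\kappa)$. Choose $\kappa$ small and scale back. ∎

## 3. Control functions and their $L^\infty$-cost

We begin with a Carleman inequality. For functions $c>0$ and $\varphi$ on $\mathcal R=[x_-,x_+]\times[\tau_-,\tau_+]$, define
$$q=\varphi_x^2+\varphi_\tau/c,\qquad V=2c\varphi_x,\qquad E=q_\tau+Vq_x+2V_xq.\tag{3.1}$$

**Proposition 3.1.** *Suppose that $c\ge1/K$ and $\|c\|_{C^3}+\|\varphi\|_{C^4}\le K$. Suppose that $E\ge1/K$ outside a measurable set $\mathcal O$, possibly empty. Let $p\in W_2^{2,1}(\mathcal R)$ vanish on the parabolic boundary. Assume either that $p$ has compact support in the interior of $\mathcal R$, or that*
$$V(x_-,\cdot)\ge0,\qquad V(x_+,\cdot)\le0,\qquad q(\cdot,\tau_+)\le0.\tag{3.2}$$
*Then, for $\lambda\ge\lambda_0$,*
$$\lambda^{3/2}\|e^{\lambda\varphi}p\|+\lambda^{-1/2}\|e^{\lambda\varphi}p_{xx}\|+\|e^{\lambda\varphi}p\|_{L^\infty}\le C\mathcal N,\tag{3.3}$$
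*where*
$$\mathcal N^2=\|e^{\lambda\varphi}(\lambda p_\tau-cp_{xx})\|^2+\lambda^3\|e^{\lambda\varphi}p\|^2_{L^2(\mathcal O)}.$$
*The constants $\lambda_0$ and $C$ depend only on $K$ and $\mathcal R$.*

**Proof.** Put
$$w=e^{\lambda\varphi}p,\qquad Sw=-w_{xx}-\lambda^2qw,\qquad Mw=w_\tau+Vw_x-\tfrac12V_xw .$$
Then
$$e^{\lambda\varphi}(\lambda p_\tau-cp_{xx})=c\,Sw+\lambda Mw+\lambda\big(c\varphi_{xx}+\tfrac12V_x\big)w.\tag{3.4}$$
By density we may take $w$ smooth. On integrating by parts, the interior terms in $w_x^2$ cancel, and
$$2\iint Sw\,Mw=\iint\big(\lambda^2E+\tfrac12V_{xxx}\big)w^2+\int\big(w_x^2-\lambda^2qw^2\big)\Big|_{\tau=\tau_+}dx-\int\big[Vw_x^2\big]_{x_-}^{x_+}d\tau .$$
The boundary terms have a nonnegative sum. Expand $\iint c^{-1}(c\,Sw+\lambda Mw)^2$ and use (3.4). For large $\lambda$, this gives
$$\|Sw\|+\lambda\|Mw\|+\lambda^{3/2}\|w\|\le C\mathcal N .$$
It follows that $\|w_{xx}\|\le C\lambda^{1/2}\mathcal N$. The inequality $\|w_x\|^2\le\|w\|\|w_{xx}\|$ and the bound on $Mw$ then give $\|w_x\|+\|w_\tau\|\le C\lambda^{-1/2}\mathcal N$. These estimates control $e^{\lambda\varphi}p_{xx}$. Finally,
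$$\|w\|_{L^\infty}^2\le C\sup_\tau\int w_x^2\,dx\le C\|w_\tau\|\|w_{xx}\|\le C\mathcal N^2 .\qquad ∎$$

**Proposition 3.2.** *Assume (H$_\gamma$). There is $\delta>0$ such that the following holds for all large $r$. Let $y_0\in\mathcal H$ with $\|y_0\|_{L^\infty}\le e^{-r}$, and put $t_r=60/(\delta rb(r))$. Then there is a control $v$ on $(0,t_r)$ for which the solution of (1.4) satisfies*
$$\|y(\cdot,t_r)\|_{L^\infty}\le e^{-(1+\delta)r},\qquad |y|\le e^{-r/2},\qquad |v|\le e^{-r/2}.$$

**Proof.** Fix $0<x_1<x_2<1$ with $(x_1,x_2)\subset\omega$. Put
$$\lambda=\delta r,\qquad \tau=\lambda b(r)t,\qquad \mathcal R=[0,1]\times[0,60],\qquad\mathcal O=(x_1,x_2)\times(0,60).$$
With $v=b(r)1_{\mathcal O}h$, equation (1.4) becomes
$$\lambda y_\tau=A_r(y)_{xx}+1_{\mathcal O}h.\tag{3.5}$$

*Step 1: the weight.* Choose $\eta\in C^\infty([0,1])$ with $\eta(0)=0$ and $|\eta'|\le5$, such that $\eta'=4+x$ on $[0,x_1]$ and $\eta'=x-5$ on $[x_2,1]$. Define
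$$\psi=\tfrac12(\tau-26)^2-\eta(x)-344,\qquad\Lambda=r+\lambda\psi,\qquad c=b(\Lambda)/b(r).$$
Then $\psi(\cdot,0)\le-1$, $\psi(\cdot,60)\ge1$ and $|\psi|\le350$. For small $\delta$ we have $3r/4\le\Lambda\le5r/4$, and (2.3) gives $\|c-1\|_{C^3}\le C\delta$.

We use Proposition 3.1 in the reversed time $\tau'=60-\tau$, with $\varphi=-\psi$. If $c$ were equal to $1$, we would have
$$q=\eta'^2+34-\tau',\qquad V=2\eta',\qquad E=-1+4\eta''\,(2\eta'^2+34-\tau').$$
These give $E\ge23$ outside $\mathcal O$, $q\le-1$ at $\tau'=60$, $V=8$ at $x=0$ and $V=-8$ at $x=1$. The hypotheses of Proposition 3.1 therefore hold for the actual $c$ if $\delta$ is small. Fix such a $\delta$. From now on, constants do not depend on $r$ unless stated otherwise.

Let $\mathcal X$ consist of the $p\in W_2^{2,1}(\mathcal R)$ that vanish at $x=0,1$ and at $\tau=60$. Put
$$P^*p=-\lambda p_\tau-cp_{xx},\qquad\|p\|_{\mathcal X}^2=\|e^{-\Lambda}P^*p\|^2+\lambda^3\|e^{-\Lambda}p\|_{L^2(\mathcal O)}^2 .$$
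By (3.3),
$$\lambda^{-1/2}\|e^{-\Lambda}p_{xx}\|+\|e^{-\Lambda}p\|_{L^\infty}\le C\|p\|_{\mathcal X}.\tag{3.6}$$
For fixed $r$, this norm is equivalent to the $W_2^{2,1}$ norm, so $\mathcal X$ is a Hilbert space.

*Step 2: a linear problem.* For $F\in L^2(\mathcal R)$, consider $\lambda y_\tau=(cy+F)_{xx}+1_{\mathcal O}h$ with initial value $y_0$, in the sense that
$$\iint yP^*p=\iint Fp_{xx}+\iint_{\mathcal O}hp+\lambda\int_0^1y_0\,p(\cdot,0)\qquad\forall p\in\mathcal X.\tag{3.7}$$
By linear parabolic theory, $P^*$ maps $\mathcal X$ onto $L^2(\mathcal R)$. So (3.7) determines $y\in L^2(\mathcal R)$ uniquely.

By the Riesz theorem, there is $\hat p\in\mathcal X$ such that
$$(\hat p,p)_{\mathcal X}=\iint Fp_{xx}+\lambda\int_0^1 y_0\,p(\cdot,0)\qquad\forall p\in\mathcal X .$$
Then $y=e^{-2\Lambda}P^*\hat p$ and $h=-\lambda^3e^{-2\Lambda}\hat p|_{\mathcal O}$ satisfy (3.7). We write $h=\mathcal S(F)$; the map $\mathcal S:L^2(\mathcal R)\to L^2(\mathcal O)$ is affine and continuous. Since $e^{\Lambda(\cdot,0)}|y_0|\le e^{-\lambda}$, inequality (3.6) yields
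$$\|e^\Lambda y\|+\lambda^{-3}\|e^\Lambda h\|_{L^\infty}\le C\|\hat p\|_{\mathcal X}\le C\big(\lambda^{1/2}\|e^\Lambda F\|+\lambda e^{-\lambda}\big).\tag{3.8}$$

*Step 3: a truncated nonlinear problem.* Let $s^*$ be the truncation of $s$ to $[-e^{-\Lambda},e^{-\Lambda}]$, and put
$$F(x,\tau,s)=A_r(s^*)-cs^*,\qquad\mathcal A(x,\tau,s)=cs+F(x,\tau,s).$$
The function $\mathcal A$ is continuous and strictly increasing in $s$. It equals $A_r(s)$ when $|s|\le e^{-\Lambda}$. The function $F$ is bounded, and Lemma 2.2 gives
$$|F(x,\tau,s)|\le C\big(r^{-\nu}|s|+r^{-2}e^{-\Lambda}\big).\tag{3.9}$$

For $h\in L^2(\mathcal O)$, consider
$$\lambda(Gy)_\tau+\mathcal A(x,\tau,y)=G(1_{\mathcal O}h),\qquad y(\cdot,0)=y_0.\tag{3.10}$$
This is an evolution equation in the triple $L^2\subset H^{-1}\subset(L^2)'$, with $H^{-1}$ as pivot space. Its operator is monotone, continuous, coercive and of linear growth. By [22, Theorem 30.A], it has a unique solution $y[h]\in L^2(\mathcal R)\cap C([0,60];H^{-1})$. Testing with $p_{xx}$ shows that $y[h]$ satisfies (3.7) with source $F(\cdot,y[h])$.

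Let $h_n\rightharpoonup h$ in $L^2(\mathcal O)$, and write $y_n=y[h_n]$, $y=y[h]$. The energy estimate bounds $y_n$ in $L^2(\mathcal R)$. By (3.10), $Gy_n$ is bounded in $W_2^{2,1}(\mathcal R)$, and hence relatively compact in $L^2(\mathcal R)$. Therefore
$$0\le\iint\big(\mathcal A(\cdot,y_n)-\mathcal A(\cdot,y)\big)(y_n-y)\le\iint_{\mathcal O}(h_n-h)\,G(y_n-y)\longrightarrow0 .$$
Strict monotonicity gives $y_n\to y$ in measure. Since $F$ is bounded, $F(\cdot,y_n)\to F(\cdot,y)$ in $L^2(\mathcal R)$.

Thus $h\mapsto\mathcal S(F(\cdot,y[h]))$ is continuous and compact on $L^2(\mathcal O)$, with bounded range. Schauder's theorem gives a fixed point $h$. By uniqueness in (3.7), $y=y[h]$ is the state constructed in Step 2. We insert (3.9) in (3.8) and absorb the term $Cr^{1/2-\nu}\|e^\Lambda y\|$, which is possible because $\nu>\frac12$. For large $r$ we obtain
$$\|e^\Lambda y\|\le Cr^{-3/2},\qquad|h|\le Cr^{3/2}e^{-\Lambda}.\tag{3.11}$$

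*Step 4: removal of the truncation.* Let $Y$ be the solution of (3.5) with this bounded control, given by Lemma 2.1. Initially, $|Y|\le e^{-\lambda}e^{-\Lambda}$. Suppose that $|Y|=e^{-\Lambda}$ somewhere, and let $(x_0,\tau_0)$ be such a point with $\tau_0$ minimal. Up to time $\tau_0$, the function $Y$ solves (3.10), so $Y=y$ there.

Put $\varepsilon=e^{-\Lambda(x_0,\tau_0)}$. On the set $\mathcal C\cap\mathcal R$ of Lemma 2.3, $e^{-\Lambda}$ is comparable to $\varepsilon$, and $|h|\le Cr^{-1/2}\lambda^2\varepsilon$. The condition on the parabolic boundary also holds for large $r$. The lemma gives $\|e^\Lambda y\|\ge1/(Cr)$, which contradicts (3.11).

Hence $|Y|<e^{-\Lambda}$ throughout $\mathcal R$. The conclusions follow from $\Lambda(\cdot,60)\ge(1+\delta)r$, $\Lambda\ge3r/4$ and $|v|\le Cb(r)r^{3/2}e^{-\Lambda}$. ∎

**Theorem 3.1.** *Assume (1.2), (H$_\gamma$) and $\mathcal I(a)<\infty$. For every small $\varepsilon>0$ there is a time*
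$$T_\varepsilon\le C\int_0^\varepsilon\frac{ds}{s\,a(s)\log^2s}\tag{3.12}$$
*with the following property. If $y_0\in\mathcal H$ and $\|y_0\|_{L^\infty}\le\varepsilon$, there is a control $v$ such that the solution of (1.4) satisfies*
$$y(\cdot,T_\varepsilon)=0,\qquad |y|\le\sqrt\varepsilon,\qquad|v|\le\sqrt\varepsilon .$$

**Proof.** Apply Proposition 3.2 successively with $r_j=(1+\delta)^j\log(1/\varepsilon)$, $j\ge0$. By (2.3),
$$t_{r_j}\le C\int_{r_j}^{r_{j+1}}\frac{dr}{r^2b(r)}.$$
So $T_\varepsilon=\sum_jt_{r_j}$ satisfies (3.12). The concatenated control is bounded by $\sqrt\varepsilon$. Its solution is continuous on $[0,1]\times[0,T_\varepsilon]$ by Lemma 2.1, and is bounded by $e^{-r_j}$ at the start of the $j$th step. It therefore vanishes at $T_\varepsilon$. ∎

## 4. Proof of Theorem 1.1

Choose $\varepsilon$ so small that Theorem 3.1 applies, that $2\sqrt\varepsilon/\theta_0\le\sigma$, and that $|g(s)|\le\theta_0/2$ for $|s|\le\sqrt\varepsilon$.

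First take $u=0$. By (2.2) and the strict monotonicity of $A$, there is $t_1$ with $\|y(\cdot,t_1)\|_{L^\infty}\le\varepsilon$. Starting at $t_1$, let $(y,v)$ be the pair given by Theorem 3.1, and put $T=t_1+T_\varepsilon$. On $\omega\times(t_1,T)$ we have $|g(y)-\theta|\ge\theta_0/2$. Define
$$u=\frac{v}{g(y)-\theta}\quad\text{in }\omega\times(t_1,T),\qquad u=0\quad\text{elsewhere}.$$
Then $|u|\le\sigma$, the function $y$ solves (1.1), and $y(\cdot,T)=0$. It is the only solution by Lemma 2.1. ∎

**Proof of the positive assertions in Theorem 1.3.** For (1.4), use $v$ itself, with $\sqrt\varepsilon\le\sigma$. If $T$ is prescribed, choose $\varepsilon$ so that also $T_\varepsilon\le T$, which is possible by (3.12). For $\|y_0\|_{L^\infty}\le\varepsilon$, take $t_1=0$ and extend the control by zero after $T_\varepsilon$. ∎

## 5. Lack of null controllability

The negative results follow from a local statement that involves no boundary conditions.

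**Theorem 5.1.** *Let $a$ satisfy the assumptions of Theorem 1.2, and let $J$ be a compact interval of positive length. If a local solution of $y_t=A(y)_{xx}$ on $J\times[0,T]$ vanishes at $t=T$, then it vanishes identically.*

As noted in Section 1, only two cases need proof: (H$_1$) with $\mathcal I(a)=\infty$, and (S).

### 5.1. The critical case

Assume (H$_1$), so that $b(r)=L(r)/r$. We first show that a solution cannot touch certain barriers from below. Let $\mathcal B=[-1,1]^2$, with variables $(X,\tau)$.

**Lemma 5.1.** *There are $\varepsilon_0>0$ and $r_*$ with the following property. Let $r\ge r_*$, $\beta\ge0$ and $\alpha^2+\beta=1$. Let $\psi>0$ satisfy $\psi(0,0)=1$ and*
$$\|\log\psi-\alpha X-\beta\tau\|_{C^4(\mathcal B)}\le\varepsilon_0.\tag{5.1}$$
*Then no local solution of $rY_\tau=A_r(Y)_{XX}$ on $\mathcal B$ satisfies $|Y|\le e^{-r\psi}$ with equality at the origin.*

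**Proof.** Put $c=b(r\psi)/b(r)$ and $\varphi=\psi-\varepsilon_0(X^2+\tau^2)$. The function $c$ is bounded in $C^3$ and bounded below, and $c-1/\psi\to0$ in $C^1$ as $r\to\infty$. All of this is uniform in $\psi$.

For the model weight $\psi_0=e^{\alpha X+\beta\tau}$ and coefficient $1/\psi_0$, formula (3.1) gives
$$q=\psi_0^2,\qquad V=2\alpha,\qquad E=(2\beta+4\alpha^2)\psi_0^2\ge2e^{-4}.$$
Thus $E\ge e^{-4}$ for the pair $(\varphi,c)$, provided $\varepsilon_0$ is small and $r$ is large. Proposition 3.1 applies to compactly supported functions, with $\lambda=r$ and $\mathcal O=\emptyset$.

Suppose that $Y$ exists, and put $\mathcal Y=\|e^{r\varphi}Y\|_{L^2(\mathcal B)}$. Lemma 2.3, with $\lambda=r$ and $\varepsilon=e^{-r}$, gives
$$\mathcal Y\ge1/(Cr).\tag{5.2}$$

To bound $\mathcal Y$ from above, we express $Y$ through two more regular functions. Take $\chi\in C_c^\infty(-1,1)$ equal to $1$ near $0$, and put $k_1(X)=\frac12|X|\chi(X)$. Then $k_1''=\delta_0-k_2$, where $\delta_0$ is the Dirac mass and $k_2\in C_c^\infty(-1,1)$. On $\mathcal B'=[-\frac34,\frac34]^2$ define
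$$p_i=\big(rk_i(r\,\cdot)\big)*Y,\qquad m_i=\big(rk_i(r\,\cdot)\big)'',\qquad i=1,2,$$
with convolution in $X$. The measures $m_i$ are supported in $[-1/r,1/r]$ and have total variation at most $Cr^2$. Moreover,
$$Y=r^{-2}(p_1)_{XX}+p_2,\qquad(p_i)_{XX}=m_i*Y,\qquad r(p_i)_\tau=m_i*A_r(Y).\tag{5.3}$$
In particular $p_i\in W_2^{2,1}(\mathcal B')$, and
$$r(p_i)_\tau-c(p_i)_{XX}=m_i*\big(A_r(Y)-cY\big)+\big[m_i*(cY)-c\,(m_i*Y)\big].$$
The bracket is bounded by $Cr^{-1}|m_i|*|Y|$. The first term is estimated by Lemma 2.2 with $\Lambda=r\psi$. The weight $e^{r\varphi}$ changes by a bounded factor over distances $1/r$, and $\varphi\le\psi$. Consequently,
$$\big\|e^{r\varphi}\big(r(p_i)_\tau-c(p_i)_{XX}\big)\big\|_{L^2(\mathcal B')}\le C\big(r^{2-\nu}\mathcal Y+1\big).$$

Apply (3.3) to $\zeta p_i$, where $\zeta$ is a cutoff supported inside $\mathcal B'$ and equal to $1$ on $[-\frac12,\frac12]^2$. We have $|p_i|+r^{-1}|(p_i)_X|\le Ce^{-r\psi}$. Outside the smaller square, $e^{r(\varphi-\psi)}\le e^{-\varepsilon_0r/4}$. Hence the cutoff terms, and the contribution to $\mathcal Y$ from outside that square, are exponentially small. The first identity in (5.3) now gives
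$$\mathcal Y\le Cr^{1/2-\nu}\mathcal Y+Cr^{-3/2}.$$
Thus $\mathcal Y\le Cr^{-3/2}$ for large $r$, contradicting (5.2). ∎

**Proof of Theorem 5.1 under (H$_1$) and $\mathcal I(a)=\infty$.** After translation and parabolic scaling, $J=[-1,1]$. Extend $y$ by zero for $t>T$; it remains a local solution.

Put $\mu(\xi)=L(e^\xi)$. Our assumptions give
$$\int^\infty\frac{d\xi}{\mu(\xi)}=\infty,\qquad\frac{\mu^{(k)}(\xi)}{\mu(\xi)}\to0\quad\text{as }\xi\to\infty,\quad k=1,2,3.$$
Let $m\ge6$ be a large number, fixed below in terms of $\varepsilon_0$. Choose $\xi_0\ge\log r_*$ such that $|\mu^{(k)}|\le\mu/m$ on $[\xi_0,\infty)$ for $k=1,2,3$. By continuity, there is $t_1\in[0,T)$ with
$$|y|\le\exp(-e^{\xi_0+3})\quad\text{on }J\times[t_1,\infty).\tag{5.4}$$

For $N\ge m^2$ and $t_2\in[t_1,T]$, let $\Xi$ solve
$$\Xi'=N\mu(\Xi),\qquad\Xi(t_2)=\xi_0 .$$
The divergence of the integral ensures that $\Xi$ exists for all $t\ge t_2$. Define
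$$\Lambda(x,t)=e^{\Xi(t)}(1-x^2)^m,\qquad\Theta(t_2)=\max_{J\times[t_2,T]}e^\Lambda|y| .$$
The function $\Theta$ is continuous, and $\Theta(T)=0$. We claim that it never equals $1$.

Otherwise, for some $t_2$, we have $|y|\le e^{-\Lambda}$ on $J\times[t_2,\infty)$, with equality at a point $(x_0,t_0)$. Put $r=\Lambda(x_0,t_0)$ and $\xi_*=\log r$. By (5.4), $\xi_*\ge\xi_0+3$, so $|x_0|<1$. With $\ell(x)=m\log(1-x^2)$, define $\rho>0$ and new variables by
$$\rho^{-2}=\ell'(x_0)^2+\frac{\Xi'(t_0)}{\mu(\xi_*)},\qquad x=x_0+\rho X,\qquad t=t_0+\frac{\rho^2\tau}{\mu(\xi_*)} .$$
Since $\mu(\xi_*)=rb(r)$, the equation becomes $ry_\tau=A_r(y)_{XX}$. The numbers $\alpha=\rho\ell'(x_0)$ and $\beta=\rho^2\Xi'(t_0)/\mu(\xi_*)$ satisfy $\alpha^2+\beta=1$. We check (5.1) for $\psi=\Lambda/r$.

For the space variable, we have
$$\rho\le3(1-|x_0|)/m.$$
If $|x_0|\ge\frac12$, this follows from $\rho\le1/|\ell'(x_0)|$. If $|x_0|\le\frac12$, then $0\le\Xi(t_0)-\xi_*\le m\log\frac43$. Hence $\mu(\Xi(t_0))\ge\frac34\mu(\xi_*)$ and $\rho^{-2}\ge\frac34m^2$, which again gives the bound. Therefore $|X|\le1$ corresponds to a subinterval of $(-1,1)$ on which $\rho^k|\ell^{(k)}|\le C/m$ for $k=2,3,4$.

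For the time variable, we have
$$\frac{d\Xi}{d\tau}=\beta\,\frac{\mu(\Xi)}{\mu(\Xi(t_0))}.$$
The right side is at most $e^{2/m}<2$ as long as $|\Xi-\Xi(t_0)|\le2$. This last inequality therefore holds for $|\tau|\le1$. Since $\Xi(t_0)\ge\xi_0+3$, the corresponding times exceed $t_2$. Differentiating the equation bounds the $\tau$-derivatives of $\Xi$ of orders $2,3,4$ by $C/m$.

Now $\log\psi=\Xi+\ell-\xi_*$. So the norm in (5.1) is at most $C/m$, with $C$ absolute. Taking $m\ge C/\varepsilon_0$ contradicts Lemma 5.1, and the claim follows.

Thus $\Theta(t_1)<1$ for every $N\ge m^2$. With $t_2=t_1$, we have $\Xi(t)\to\infty$ as $N\to\infty$ for each $t>t_1$. Hence $y=0$ on $J\times[t_1,T]$.

Finally, let $T_*$ be the least time such that $y=0$ on $J\times[T_*,T]$. If $T_*>0$, the same argument with $T_*$ in place of $T$ contradicts minimality. ∎

### 5.2. Stronger degeneracy

**Proof of Theorem 5.1 under (S).** Put $a^*(r)=\max_{|s|\le e^{-r}}a(s)$, so that $ra^*(r)\to0$.

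Suppose that $y\not\equiv0$. We may restrict the rectangle, translate, and if necessary replace $y$ and $a(s)$ by $-y$ and $a(-s)$. We can thus assume that $J=[-2d,2d]$ and $\min_Jy(\cdot,0)>0$. The function
$$Z(x,t)=-\int_t^TA(y(x,t'))\,dt'$$
satisfies $Z_t=A(y)$, $Z_{xx}=y$ and $Z(\cdot,T)=0$. Below, $n$ is a large integer, and constants do not depend on $n$.

*Step 1: an oscillating reference solution.* The approximation in Lemma 2.1, with periodic boundary conditions, gives a $2\pi/n$-periodic solution $\bar y$ with initial value $e^{-n}\cos nx$. It is even in $x$, nonincreasing on $[0,\pi/n]$, and bounded by $e^{-n}$. Indeed, the approximations have these properties by symmetry and by the maximum principle for the solution and its $x$-derivative.

The function $a^*(n)\bar y-A(\bar y)$ is also nonincreasing on $[0,\pi/n]$. Its integral against $\cos nx$ over this interval is therefore nonnegative. For $I(t)=\int_0^{\pi/n}\bar y\cos nx\,dx$, this gives
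$$I'=-n^2\int_0^{\pi/n}A(\bar y)\cos nx\,dx\ge-n^2a^*(n)I .$$
Hence $I(T)\ge e^{-n-o(n)}$. Define
$$\bar Z=-n^{-2}e^{-n}\cos nx+\int_0^tA(\bar y)\,dt'+c_n .$$
Then $\bar Z_t=A(\bar y)$, $\bar Z_{xx}=\bar y$, and $\int_0^{\pi/n}\bar Z(\cdot,T)\cos nx\,dx=-n^{-2}I(T)$. For large $n$ we can thus choose the constant $c_n$ so that
$$\max\bar Z(\cdot,T)=-\min\bar Z(\cdot,T)\ge e^{-2n}.$$

Put $U=Z-\bar Z$ on $\mathcal R=J\times[0,T]$. Then $|U|\le C$. The derivatives $U_x$, $U_t$, $U_{xx}$ are continuous, $U_{xt}\in L^2$, and
$$U_t=A(y)-A(\bar y),\qquad U_{xx}=y-\bar y.\tag{5.5}$$
In particular, $U_t$ and $U_{xx}$ have the same sign. For large $n$, the function $U(\cdot,0)$ is convex.

*Step 2: a nodal component of small area.* Every connected component $D$ of $\{U>0\}$ or $\{U<0\}$ in $\mathcal R$ meets the parabolic boundary. Otherwise, for small $\varepsilon>0$, the function $|U|1_D-\varepsilon t$ has a positive maximum off that boundary. At the maximum point, $|U|_t>0$ and $|U|_{xx}\le0$, contrary to (5.5).

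There are at least $dn/4$ points of $[-d,d]\times\{T\}$ where $U\ge e^{-2n}$, separated by points where $U<0$. Each separating point is joined to the parabolic boundary by a path in $\{U<0\}$. So the positive points belong to distinct components. By convexity, at most two of these components meet $t=0$. Hence one of them, denoted by $D$, avoids $t=0$ and has area
$$|D|\le C/n.\tag{5.6}$$

Put
$$W=U1_D,\qquad\overline W(x,t)=\max_{t'\le t}W(x,t'),\qquad H(x)=\overline W(x,T).$$
These functions are continuous, and $W(\cdot,0)=0$.

The function $\overline W$ is convex in $x$. To see this, let an affine function $l$ dominate $\overline W(\cdot,t)$ at $x_1<x_2$. The argument above shows that $W-l-\varepsilon t'$ has no positive maximum on $[x_1,x_2]\times[0,t]$. Letting $\varepsilon\to0$ gives $\overline W(\cdot,t)\le l$ on $[x_1,x_2]$.

In particular, $H$ is convex, and $H\ge e^{-2n}$ at some point of $[-d,d]$. On one side of this point there is an interval $J'\subset J$ of length $d$ on which $H$ is monotone and $e^{-2n}\le H\le C$. Partition $J'$ into the intervals
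$$I_j=\{x\in J':e^{-j-1}<H(x)\le e^{-j}\},\qquad-j_0\le j\le2n,$$
where $j_0$ does not depend on $n$. Put $\sigma_j=|D\cap(I_j\times[0,T])|$. By (5.6), $\sum_j\sigma_j\le C/n$.

*Step 3: a contact estimate.* Suppose that $|I_j|=3R>0$. Let $I'$ be the open middle third of $I_j$, with center $x_c$. Consider the Borel set
$$\mathcal G=\{(x,t)\in D:\ x\in I',\ U_t(x,t)>0,\ W(x,t')<W(x,t)\text{ for all }t'<t\}.$$
For fixed $x$, every value in $(0,H(x))$ is attained by $W(x,\cdot)$ at a first time. By the one-dimensional Sard theorem, $U_t>0$ at that time for almost every value. Therefore
$$\iint_{\mathcal G}U_t\ge\int_{I'}H\,dx\ge Re^{-j-1}.\tag{5.7}$$

At $(x,t)\in\mathcal G$, the convex function $\overline W(\cdot,t)$ touches $U(\cdot,t)$ from above. The tangent line to $U(\cdot,t)$ at $x$ is thus a supporting line of $\overline W(\cdot,t)$. We record its slope and its value at $x_c$:
$$\Phi(x,t)=\big(U_x,\ U+(x_c-x)U_x\big),\qquad\det D\Phi=U_{xx}U_t\quad\text{a.e.}$$

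The map $\Phi$ is injective on $\mathcal G$. Indeed, suppose that $(x_1,t_1)$ and $(x_2,t_2)$ give the same line $l$.

- If $t_1<t_2$, then $\overline W(x_2,t_1)\ge l(x_2)=W(x_2,t_2)$. This contradicts the definition of $\mathcal G$.
- If $t_1=t_2$ and $x_1\ne x_2$, then $\overline W(\cdot,t_1)=l$ between $x_1$ and $x_2$. This contradicts $U_{xx}(x_1,t_1)>0$.

Since $0\le\overline W\le e^{-j}$ over $I_j$, we have
$$\Phi(\mathcal G)\subset[-e^{-j}/R,\ e^{-j}/R]\times[-e^{-j}/2,\ e^{-j}].$$
The map $\Phi$ belongs to $W^{1,2}$. Up to a null set, $\mathcal G$ is therefore a countable union of sets on which $\Phi$ and its derivative agree with those of a $C^1$ map [6, Section 6.6]. The area formula yields
$$\iint_{\mathcal G}U_tU_{xx}\le3e^{-2j}/R.\tag{5.8}$$

*Step 4: summation.* By (5.5), $U_t\le CU_{xx}$ on $\mathcal G$, so $U_t\le C(U_tU_{xx})^{1/2}$ there. Combining (5.7), (5.8) and the Cauchy–Schwarz inequality gives
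$$|I_j|\le C\sigma_j^{1/3}\le Cn^{-1/3}.\tag{5.9}$$

For $2\le j\le2n$ we can do better. Put $a_j=a^*(j/2-1)$. Where $0<U_{xx}\le e^{-j/2}$, both $|y|$ and $|\bar y|$ are at most $2e^{-j/2}$, so $U_t\le a_jU_{xx}$. Hence everywhere on $\mathcal G$,
$$U_t\le(a_jU_tU_{xx})^{1/2}+e^{j/2}U_tU_{xx}.$$
Now (5.7) and (5.8) give $R\le C(a_j\sigma_j/R)^{1/2}+Ce^{-j/2}/R$. It follows that
$$|I_j|\le C(a_j\sigma_j)^{1/3}+Ce^{-j/4}.\tag{5.10}$$

Fix $j_1\ge2$. Use (5.9) for $j<j_1$ and (5.10) for $j\ge j_1$. By Hölder's inequality,
$$d=\sum_j|I_j|\le C(j_0+j_1)n^{-1/3}+Ce^{-j_1/4}+Cn^{-1/3}\Big(\sum_{j=2}^{2n}a_j^{1/2}\Big)^{2/3}.$$
Since $a_j=o(1/j)$, the last sum is $o(n^{1/2})$. Letting $n\to\infty$ and then $j_1\to\infty$ gives $d=0$, a contradiction. ∎

**Proof of Theorem 1.2 and of the negative assertion in Theorem 1.3.** Let $J\subset(0,1)\setminus\overline\omega$ be a compact interval. On $J\times[0,T]$, a solution of (1.1) or (1.4) is a local solution of $y_t=A(y)_{xx}$. If $y(\cdot,T)=0$, Theorem 5.1 gives $y_0=0$ on $J$. ∎

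Corollary 1.1 follows from Theorems 1.1 and 1.2, since (S) implies $\mathcal I(a)=\infty$.
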